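# Seeding to Win at a Fixed Time Horizon: Approximation Exponent 1/2 for Copeland, Optimal under Gap-ETH, and at Most 1/3 for Plurality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few seeds make a target candidate win an election among $r$ candidates, when the opinions of $n$ users follow the Friedkin–Johnsen model for $t$ steps. Saha, Ke, Khan and Lakshmanan posed this problem and gave a heuristic for it. We give deterministic polynomial-time algorithms with worst-case guarantees on every network.

For the Copeland rule the approximation factor is $O(\sqrt{(t+1)n})$. For every fixed $t\ge1$ the exponent $1/2$ is optimal under the randomized Gap Exponential Time Hypothesis (Gap-ETH), when the number of candidates is part of the input. For plurality, $p$-approval and Borda the factor is $O\big(((t+1)^2n\log^2(nr))^{1/3}\big)$.

Both algorithms start from a seed set that is chosen without looking at the rule or the opponents. It has $O((t+1)k/\varepsilon)$ seeds, and compared with any set of $k$ seeds it gives all but $\varepsilon n$ users at least as high an opinion of the target.

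## I. Introduction

Seed selection is well understood when the objective is a sum over users. Expected spread [2] and total opinion [4] are submodular, so the greedy algorithm approximates them within a constant factor. An election is different. A vote changes only when one opinion overtakes another, and this may require several seeds that are useless separately.

Saha, Ke, Khan and Lakshmanan [1] formalized this setting by combining the Friedkin–Johnsen (FJ) model [3] at a finite time horizon with voting-based scores. They posed two problems. **FJ-Vote** asks for $k$ seeds that maximize the target's score. **FJ-Vote-Win** asks for the fewest seeds that make the target win.

Their work leaves the worst-case approximability of both problems open for the rank-based scores. For FJ-Vote, their guarantee comes from sandwich approximation [5] and depends on a ratio measured on the instance. For FJ-Vote-Win, they run a binary search around the greedy algorithm, with no bound on the number of seeds returned. They also leave open whether FJ-Vote is NP-hard for the Copeland score. We know of no earlier $o(n)$-approximation for FJ-Vote-Win under these scores.

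**Challenges and Our Contributions.** Recovering a constant fraction of a user's optimal opinion gain may not recover her vote. We therefore match her opinion in full, and give up a controlled set of users instead. Table I summarizes the resulting factors.

- **Score-Oblivious Seeds.** With $O((t+1)k/\varepsilon)$ seeds, a single set comes within $\varepsilon n$ of the best $k$-seed value of the cumulative score and of every plurality variant, against all opponents at once (§IV). Some extra seeds are necessary unless P = NP, and the linear dependence on $t$ is necessary if the Unique Games Conjecture also holds (§III-A).
- **Copeland Score.** With $O(\sqrt{(t+1)nk}+\log r)$ seeds, the target simultaneously beats every opponent that some set of $k$ seeds can beat. This yields an $O(\sqrt{(t+1)n})$-approximation for FJ-Vote-Win (§V).
- **Plurality Variants.** Applying the score-oblivious construction twice lowers the exponent of $n$ to $1/3$, up to logarithmic factors (§VI).
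- **Optimality.** Under randomized Gap-ETH, Copeland admits no polynomial-time $n^{1/2-\varepsilon}$-approximation at any fixed horizon $t\ge1$. The hard instances have quasi-polynomially many candidates. Under the Hypergraph Dense-vs-Random conjecture, polynomially many suffice (§VII).

**Table I. Approximability of FJ-Vote-Win**

| Winning criterion | Factor achieved | Matching exponent |
|---|---|---|
| Copeland | $O(\sqrt{(t+1)n})$ | Yes, for fixed $t\ge1$, under Gap-ETH |
| Plurality, $p$-approval, Borda, Condorcet winner | $O\big(((t+1)^2n\log^2(nr))^{1/3}\big)$ | Open |
| Positional-$p$-approval, weights in $\frac1Q\mathbb Z$ | $O\big(((t+1)^2n\log^2(nrQ))^{1/3}\big)$ | Open |

Our starting point is the notion of an approximately stable committee, due to Jiang, Munagala and Wang [6]. This and the other ideas that we borrow are discussed in §VIII. We conclude in §IX.

## II. Preliminaries

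Let $V$ be a set of $n\ge2$ users. There are $r\ge2$ candidates: the target and $r-1$ opponents. For a vector $y$ indexed by $V$, write $y(S)=\sum_{u\in S}y_u$. Inputs are rational, and "polynomial time" means polynomial in the input length and in $t$.

### A. Opinion Diffusion Model

User $v$ has an initial opinion $b_v^{(0)}\in[0,1]$ of the target, a stubbornness $d_v\in[0,1]$, and influence weights $w_{uv}\ge0$ with $\sum_u w_{uv}=1$. A user without in-neighbors is given a self-loop. Opinions evolve by

$$b_v^{(i+1)}=d_v\,b_v^{(0)}+(1-d_v)\sum_u w_{uv}\,b_u^{(i)}.$$

Seeding a user sets both her initial opinion and her stubbornness to $1$. We write $b_v(S)$ for the opinion of $v$ at the horizon $t$ under the seed set $S$. It can be computed exactly in polynomial time.

Opinions about the opponents diffuse independently of $S$. We write $o_{xv}\in[0,1]$ for the opinion of $v$ about opponent $x$ at the horizon.

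### B. Voting-based Scores

We use the scores of [1]. The *cumulative score* is the sum of the opinions.

**Plurality Variants.** A candidate's rank for a user is the number of candidates, itself included, that she rates at least as highly. Fix weights $1\ge\omega[1]\ge\dots\ge\omega[r]\ge0$. Under *positional-$p$-approval*, rank $i$ earns $\omega[i]$ points if $i\le p$, and nothing otherwise. Unit weights give *$p$-approval*, whose case $p=1$ is *plurality*. Borda has $p=r$ and $\omega[i]=(r-i)/(r-1)$.

**Copeland Score.** The target's *margin* over opponent $x$ is
$$\mu_x(S)=\sum_v \operatorname{sign}\big(b_v(S)-o_{xv}\big).$$
Margins between opponents are defined in the same way. A candidate's *Copeland score* is the number of candidates over whom its margin is positive. A *Condorcet winner* has Copeland score $r-1$.

### C. Problem Formulation

**Problem 1 (FJ-Vote).** Find $k$ seeds that maximize the target's score.

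**Problem 2 (FJ-Vote-Win).** Find a smallest seed set under which the target's score strictly exceeds that of every opponent.

We assume that a winning set exists, which can be checked by seeding everyone.

**Long Horizons.** Our proofs carry a slack parameter $\gamma\in[0,1)$. Put $b_v^-(S)=b_v(S)-\gamma$. A set $S$ *wins with slack $\gamma$* if the target wins under the opinions $b_v^-(S)$. Let $k^*_\gamma$ be the smallest size of such a set, and define
$$\Lambda=t+1\quad\text{if }\gamma=0,\qquad\qquad \Lambda=\lceil\ln(e/\gamma)\rceil\quad\text{if }\gamma>0 .$$
The case $\gamma=0$ is Problem 2 itself and gives Table I. A positive $\gamma$ gives factors that do not depend on $t$, measured against $k_\gamma^*$.

## III. Basic Results & Solution Framework

### A. Hardness

We first show that FJ-Vote has no useful guarantee without extra seeds. Part (1) also settles the Copeland question of [1].

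**Theorem 1.**

1. Let $t=r=2$ and fix $\varepsilon\in(0,1/4]$. It is NP-hard to distinguish the following two cases: some $k$ seeds give plurality score at least $(1-\varepsilon)n$ and Copeland score $1$; every $k$ seeds give plurality score at most $\varepsilon n$ and Copeland score $0$.
2. Assume the Unique Games Conjecture and P ≠ NP, and fix $t\ge2$ and $\delta\in(0,1)$. No polynomial-time algorithm always finds a set $W$ of at most $(t-\delta)k$ seeds such that, for every $S$ with $|S|\le k$, at least half of the users have $b_v(W)\ge b_v(S)$.

*Proof.* Let $H$ be a directed acyclic graph on $h$ nodes, and consider finding a smallest set that meets all its paths with $t$ nodes. For $t=2$ this is Vertex Cover. Under the Unique Games Conjecture, it is NP-hard to approximate within $t-\delta$ for every $t\ge2$ [15].

Create one fully stubborn user with opinion $1$. Each node of $H$ is a user who averages over that user and her successors in $H$. Add $\lceil(t+1)(h+1)/\varepsilon\rceil$ followers, each averaging over all nodes of $H$. Nodes and followers have initial opinion $0$ and stubbornness $0$. Everyone rates the opponent $1-h^{-t}/2$.

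If the seeds meet every $t$-node path, all followers have opinion $1$ at time $t$. They make up at least $(1-\varepsilon)n$ users. Otherwise, every unseeded follower has opinion at most $1-h^{-t}$. If there are at most $th$ seeds, at least $(1-\varepsilon)n$ users are unseeded followers. This proves (1).

For (2), take $\varepsilon=1/4$ and let $k\le h$ be the optimum for $H$. Then $W$ must meet every $t$-node path. Trying all $k$ would give a $(t-\delta)$-approximation. ∎

### B. Near-Additivity of Opinions

The finite horizon enters our algorithms only through the following lemma.

**Lemma 1.** Each $b_v$ is non-decreasing and submodular, and $b_v(\{v\})=1$. Moreover, for $U,Y\subseteq V$ and $g_{vu}=b_v(U\cup\{u\})-b_v(U)$,
$$\frac{g_v(Y)}{t+1}\;\le\; b_v(U\cup Y)-b_v(U)\;\le\; g_v(Y). \tag{1}$$

*Proof.* Start a walk at $v$ and run it for at most $t$ steps. At a node $u$, it stops with probability $d_u$, and otherwise moves to $u'$ with probability $w_{u'u}$. Give the walk value $1$ if it visits $S$, and the initial opinion of its last node otherwise. By induction on $t$, its expected value is $b_v(S)$ [1, Theorem 9]. Hence
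$$b_v(S)=b_v(\emptyset)+\sum_{P}\alpha_{vP}\,\mathbf 1[P\cap S\ne\emptyset],$$
where $\alpha_{vP}\ge0$ and $P$ ranges over sets of at most $t+1$ nodes. This is a coverage function plus a constant.

A set $P$ that avoids $U$ and meets $Y$ is counted once in the middle term of (1), and between $1$ and $t+1$ times in $g_v(Y)$. No other set is counted in either. ∎

### C. Solution Overview

We certify that a seed set is hard to improve upon by giving each user her own prices for the nodes.

**Definition 1 (Guard).** A vector $\pi_v\in[0,1]^V$ *guards* the level $\ell$ for user $v$ if $b_v(S)>\ell$ implies $\pi_v(S)\ge1$, for every $S\subseteq V$.

A vector that guards a level also guards every higher level. If a non-negative vector satisfies the implication, it still does so after its entries are capped at $1$.

In §IV we find a set $W$, together with guards for the opinions that it achieves, such that every node has a small total price. Any small set then improves on $W$ for only a few users. In §V we compensate for those users by seeding others directly. In §VI we use the prices as user weights in a second application of the same construction.

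## IV. Score-Oblivious Seed Selection

Throughout this section, $a\ge0$ is a vector of user weights.

### A. Prices That Are Low on Average

**Lemma 2.** Given $K\ge1$ and a probability distribution $\xi$ on $V$, we can compute in polynomial time a set $W$, levels $\ell_v$ and vectors $\pi_v$ such that:

1. $|W|\le34\Lambda K$;
2. $\pi_v$ guards $\ell_v$ and $\langle \xi,\pi_v\rangle\le1/K$, for every $v$;
3. the users with $b_v(W)+\gamma<\ell_v$ have total weight at most $a(V)/8$.

*Proof.* **Case $\gamma=0$.** Put $K'=2(t+1)K$, $y=K'\xi$ and $U=\{u:y_u\ge1\}$, so that $|U|\le K'$. Define $g_{vu}$ as in Lemma 1. It vanishes for $u\in U$.

Call $v$ *light* if the support of $g_v$ has $y$-mass at most $2$. For a light user, let $\ell_v=b_v(U)$ and let $\pi_v$ be the indicator of that support. Property 2 follows from (1).

For any other user, the continuous function $\theta\mapsto\sum_u y_u\min(1,g_{vu}/\theta)$ falls from above $2$ towards $0$. Choose $\theta_v$ where it equals $2$. This is a piecewise linear equation in $1/\theta$. Set
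$$\sigma_{vu}=\min\Big(1,\frac{g_{vu}}{\theta_v}\Big),\qquad \ell_v=b_v(U)+\frac{\theta_v}{t+1},\qquad \pi_{vu}=\min\Big(1,\frac{(t+1)g_{vu}}{\theta_v}\Big).$$
If $b_v(S)>\ell_v$, then $g_v(S)>\theta_v/(t+1)$ by (1), so $\pi_v(S)\ge1$. Also $\langle \xi,\pi_v\rangle\le 2(t+1)/K'=1/K$.

We now grow a set $Y$ from $\emptyset$. A user who is not light is *open* while $\sigma_v(Y)<1$. Once $\sigma_v(Y)\ge1$, we have $g_v(Y)\ge\theta_v$, and (1) gives $b_v(U\cup Y)\ge\ell_v$.

Since $y_u<1$ whenever $\sigma_{vu}>0$, every open user satisfies
$$\sum_{u\notin Y}y_u\sigma_{vu}\ \ge\ 2-\sigma_v(Y)\ >\ 1 .$$
So, while the open users have weight above $a(V)/8$, some $u\notin Y$ has
$$\sum_{v\text{ open}}a_v\sigma_{vu}>\frac{a(V)}{8K'},$$
and we add it to $Y$. Over all steps, user $v$ contributes at most $2a_v$ to these sums. Hence there are at most $16K'$ steps, and $W=U\cup Y$ has size at most $17K'=34\Lambda K$.

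**Case $\gamma>0$.** Start with $W=\emptyset$, $\ell_v=1$ and $\pi_v=0$, which satisfy Property 2. Write $D_v=\ell_v-b_v(W)$, and call $v$ open while $D_v>\gamma$. For an open user put
$$\sigma_{vu}=\min\Big(1,\ \frac{2\,(b_v(W\cup\{u\})-b_v(W))}{D_v}\Big).$$
By submodularity, $\sigma_v$ guards $b_v(W)+D_v/2$. While the open users have weight above $a(V)/8$, do the following.

- If some open $v$ has $\langle \xi,\sigma_v\rangle\le1/K$, set $\ell_v=b_v(W)+D_v/2$ and $\pi_v=\sigma_v$.
- Otherwise some node $u$ has $\sum_{v\text{ open}}a_v\sigma_{vu}>a(V)/(8K)$. Add it to $W$.

The first step preserves Property 2 and halves $D_v$, so it occurs $O(\Lambda)$ times per user. The second step multiplies each open $D_v$ by at most $e^{-\sigma_{vu}/2}$. While $v$ is open, the values $\sigma_{vu}$ of the added nodes therefore sum to at most $2\ln(1/\gamma)+1\le2\Lambda$. Thus $|W|\le16\Lambda K$. ∎

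### B. Prices That Are Low at Every Node

We remove the distribution $\xi$ by multiplicative weights. We then select one of the resulting sets by the quantile argument of [6].

**Lemma 3.** Given $1\le K\le n$ and $a(V)>0$, we can compute in polynomial time a set $W$ with $|W|\le34\Lambda K$, a set $A$ of users with $a(A)\ge\frac34a(V)$, and for each $v\in A$ a vector $\pi_v$ guarding $b_v(W)+\gamma$, such that
$$\sum_{v\in A}a_v\pi_{vu}\le \frac{32\,a(V)}{K}\qquad\text{for every }u\in V .$$

*Proof.* Scale so that $a(V)=1$, and let $T=8\lceil K\log_2n\rceil$. Each node has a load $z_u$, initially $0$.

In round $j=1,\dots,T$, apply Lemma 2 with $\xi_u\propto2^{\lfloor z_u\rfloor}$, obtaining $W^j$, $\ell_v^j$ and $\pi_v^j$. Then add $G_u=\sum_va_v\pi^j_{vu}\in[0,1]$ to $z_u$. The floor keeps all numbers of polynomial length.

We have $\langle \xi,G\rangle\le1/K$ and $2^{G_u}\le1+G_u$. So in one round the potential $\Psi=\sum_u2^{z_u}$ grows by at most
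$$\sum_u2^{z_u}G_u\le2\sum_u2^{\lfloor z_u\rfloor}G_u\le\frac{2\Psi}{K}.$$
After the last round, $z_u\le\log_2n+(2T/K)\log_2e\le4T/K$.

Let $m_v$ be the $(T/8)$-th smallest of $\ell_v^1,\dots,\ell_v^T$, and put $\pi_{vu}=\min\big(1,\frac8T\sum_j\pi^j_{vu}\big)$. If $b_v(S)>m_v$, then $\pi_v^j(S)\ge1$ in at least $T/8$ rounds. Hence $\pi_v$ guards $m_v$. The load bound gives $\sum_va_v\pi_{vu}\le32/K$.

Each user has $\ell_v^j<m_v$ in fewer than $T/8$ rounds. So in some round $j$, such users have weight at most $1/8$. Take $W=W^j$ and $A=\{v:b_v(W)+\gamma\ge m_v\}$. Property 3 of Lemma 2 gives $a(A)\ge3/4$. ∎

### C. Accuracy Guarantee

Let $C_0=4352$.

**Theorem 2.** Given weights $a\ge0$ and a budget $B>0$, a deterministic polynomial-time algorithm finds a set $W$ with $|W|\le B$, and for each user a vector $\pi_v$ guarding $b_v(W)+\gamma$, such that
$$\sum_va_v\pi_{vu}\le\frac{C_0\Lambda\,a(V)}{B}\qquad\text{for every }u\in V. \tag{2}$$
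Consequently, for every $S\subseteq V$,
$$a\big(\{v:b_v^-(S)>b_v(W)\}\big)\le\frac{C_0\Lambda\,|S|}{B}\,a(V). \tag{3}$$

*Proof.* If $B\ge n$, take $W=V$ and zero prices. Otherwise let $K=B/(68\Lambda)$.

In phase $i=0,1,\dots$, apply Lemma 3 with parameter $K_i=K/2^i$, giving weight zero to the users already served. The unserved users in $A$ become served and keep their vectors. The unserved weight before phase $i$ is at most $4^{-i}a(V)$.

Stop when $K_i<1$ or the unserved weight is zero. Give each remaining user the all-ones vector, which guards $b_v(\emptyset)$. These users add at most $4^{-i}a(V)/K_i$ to each sum in (2).

Let $W$ be the union of the sets found. Then $|W|\le68\Lambda K=B$, and all guards remain valid by monotonicity. Each sum in (2) is at most
$$\sum_{i\ge0}\frac{32\cdot4^{-i}a(V)}{K_i}=\frac{64\,a(V)}{K}=\frac{C_0\Lambda\,a(V)}{B}.$$
Every user counted in (3) has $\pi_v(S)\ge1$. Summing (2) over $u\in S$ proves (3). ∎

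**Corollary 1 (FJ-Vote).** Given $k\ge1$ and $\varepsilon>0$, we can compute in polynomial time, without knowing the score or the opponents, a set $W$ of at most $C_0(t+1)k/\varepsilon$ seeds with the following property. For the cumulative score and every plurality variant $F$, and for all opinions about the opponents,
$$F(W)\ge\max_{|S|\le k}F(S)-\varepsilon n .$$

*Proof.* Apply Theorem 2 with unit weights and $\gamma=0$. Each of these scores is a sum over users of a non-decreasing function of $b_v$ with values in $[0,1]$. By (3), at most $\varepsilon n$ terms are larger under $S$ than under $W$. ∎

## V. Copeland Score: A Square-Root Approximation

We do not know on which users an optimal set improves on $W$. However, an opponent whom $W$ fails to beat is weakly preferred by at least half of the users whose opinion can still rise. So one small set of users can repair all these contests together.

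Let $\mu_x^-(S)$ denote the margin under the opinions $b_v^-(S)$.

**Theorem 3.** Given $k\ge1$, a deterministic polynomial-time algorithm finds a set $X$ of $O(\sqrt{\Lambda nk}+\log r)$ seeds such that, for every opponent $x$ and every $S$ with $|S|\le k$,
$$\operatorname{sign}\mu_x(X)\ \ge\ \operatorname{sign}\mu_x^-(S).$$

*Proof.* Let $\Delta=\lceil\sqrt{C_0\Lambda nk}\,\rceil$, and compute $W$ by Theorem 2 with unit weights and budget $\Delta$. By (3), at most $\Delta$ users have $b_v^-(S)>b_v(W)$. Hence
$$\mu_x^-(S)\le\mu_x(W)+2\Delta. \tag{4}$$

Let $A=\{v:b_v(W)<1\}$ and $s=8(2\Delta+\lceil\log_2r\rceil)$. If $|A|\le4s$, return $W\cup A$, which gives every user opinion $1$. So assume $|A|>4s$.

Let $J$ be the set of opponents with $\mu_x(W)\le0$. For $x\in J$, let $A_x=\{v\in A:b_v(W)\le o_{xv}\}$. Users outside $A$ contribute at least $0$ to the margin, so
$$0\ge\mu_x(W)\ge|A\setminus A_x|-|A_x|.$$
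Thus $|A_x|\ge|A|/2$.

Grow a set $R\subseteq A$ for $s$ steps, each time adding a user who minimizes
$$\Psi(R)=\sum_{x\in J}2^{-|R\cap A_x|}.$$
At every step $|A_x\setminus R|\ge|A|/4$. A uniformly random user of $A$ would therefore multiply $\Psi$ by at most $7/8$ in expectation, and the greedy choice does at least as well. Since $(7/8)^8<1/2$, we end with $\Psi(R)\le2^{-2\Delta}$. So $|R\cap A_x|\ge2\Delta$ for every $x\in J$.

Return $X=W\cup R$. Seeding a user $v\in A_x$ raises her contribution to $\mu_x$ by at least one. Indeed, if $b_v(W)<o_{xv}$, it rises from $-1$ to at least $0$. If $b_v(W)=o_{xv}$, then $o_{xv}<1$, and it rises from $0$ to $1$.

No contribution falls. So for $x\in J$, (4) gives $\mu_x(X)\ge\mu_x(W)+2\Delta\ge\mu_x^-(S)$. For $x\notin J$, we have $\mu_x(X)\ge\mu_x(W)>0$. ∎

**Theorem 4.** For the Copeland score, a deterministic polynomial-time algorithm finds a winning set of size $O(\sqrt{\Lambda n})\cdot k_\gamma^*$. In particular, FJ-Vote-Win has an $O(\sqrt{(t+1)n})$-approximation.

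*Proof.* First try all sets of size at most $\log r/\log n$. There are at most $r^2$ of them. If one wins, return a smallest one.

Otherwise $k_\gamma^*\ge1$ and $\log r<k_\gamma^*\log n$. Run the algorithm of Theorem 3 for $k=1,\dots,n$, and return the smallest winning output.

Raising the sign of a margin cannot lower the target's Copeland score or raise that of an opponent. So the output for $k=k_\gamma^*$ wins. Its size is $O(\sqrt{\Lambda nk}+k\log n)=O(\sqrt{\Lambda n})\,k$. ∎

**Remark.** The proof applies to every polynomial-time winning criterion that depends on the seeds only through the signs of the margins, and that is preserved when those signs increase. Membership in the top cycle is one example.

## VI. Plurality Variants: A Cube-Root Approximation

**Definition 2 (Additive Criterion).** A winning criterion is *additive* if it is a list of constraints
$$\sum_v\phi_{jv}(b_v)\ge\tau_j,$$
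where each $\tau_j$ is an integer and each $\phi_{jv}$ is non-decreasing, integer-valued and computable in polynomial time. The *deficit* of a seed set $X$ is
$$\Phi(X)=\sum_j\max\Big(0,\ \tau_j-\sum_v\phi_{jv}(b_v(X))\Big).$$

Positional-$p$-approval with weights in $\frac1Q\mathbb Z$ is additive. For each opponent $x$, let $\phi_{xv}$ be $Q$ times the difference between the points that $v$ gives to the target and to $x$, and let $\tau_x=1$. Raising $b_v$ cannot worsen the rank of the target or improve that of $x$, so $\phi_{xv}$ is non-decreasing. Here $\Phi(\emptyset)\le r(nQ+1)$.

Being the Condorcet winner is also additive, with $\phi_{xv}(b)=\operatorname{sign}(b-o_{xv})$ and $\tau_x=1$.

### A. The Algorithmic Workflow

A single node may be useless without suitable partners. We therefore build, for each node $u$, a *bundle* $W_u$ that serves the users who price $u$ highly. The greedy algorithm then chooses among bundles. Put
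$$L=\lceil\ln\max(3,\Phi(\emptyset))\rceil,\qquad \rho=\big\lceil(C_0^2\Lambda^2L^2n)^{1/3}\big\rceil,\qquad B=\rho/L .$$

**Algorithm 1: Bundle-Based Seed Selection** (input: a guess $k\ge1$)

1. Apply Theorem 2 with unit weights and budget $k\rho$. Call the result $W$, with prices $\pi_{vu}$.
2. For each node $u$, apply Theorem 2 with weights $a_v=\pi_{vu}$ and budget $B$. Call the result $W_u$.
3. Let the bundles be the non-empty sets $W_u$ and all singletons. Set $X\gets W$.
4. While some bundle lowers $\Phi(X)$, add to $X$ a bundle $Z$ that maximizes $\big(\Phi(X)-\Phi(X\cup Z)\big)/|Z|$.
5. Return $X$.

**Time Complexity.** There are $n+1$ calls to Theorem 2 and at most $n$ iterations of Step 4, each over at most $2n$ bundles.

### B. Accuracy Guarantee

**Lemma 4.** Suppose that a set $S$ with $|S|\le k$ wins with slack $\gamma$. Then for every $X\supseteq W$ with $\Phi(X)>0$, some bundle $Z$ satisfies
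$$\Phi(X)-\Phi(X\cup Z)\ \ge\ \frac{|Z|}{2kB}\,\Phi(X).$$

*Proof.* Let $I=\{v:b_v^-(S)>b_v(X)\}$. Since $S$ wins with slack $\gamma$, the deficit of constraint $j$ under $X$ is at most
$$\sum_{v\in I}\big(\phi_{jv}(b_v^-(S))-\phi_{jv}(b_v(X))\big).$$
Split this deficit into shares $e_{jv}\ge0$ for $v\in I$, each at most the corresponding term. Let $e_v=\sum_je_{jv}$, so that $\sum_{v\in I}e_v=\Phi(X)$. By monotonicity, every set $Z$ satisfies
$$\Phi(X)-\Phi(X\cup Z)\ \ge\sum_{v\in I:\ b_v(Z)\ge b_v^-(S)}e_v. \tag{5}$$

If some $e_v\ge\Phi(X)/(2kB)$, take $Z=\{v\}$. So assume that all the $e_v$ are smaller.

Since $X\supseteq W$, every $v\in I$ has $\pi_v(S)\ge1$. Hence some $u\in S$ has
$$\sum_{v\in I}\pi_{vu}e_v\ \ge\ \Phi(X)/k. \tag{6}$$
By (2), the weights used for $W_u$ sum to at most $C_0\Lambda n/(k\rho)$. Applying (3) to $W_u$ gives
$$\sum_{v:\ b_v^-(S)>b_v(W_u)}\pi_{vu}\ \le\ \frac{C_0\Lambda k}{B}\cdot\frac{C_0\Lambda n}{k\rho}\ =\ \frac{C_0^2\Lambda^2nL}{\rho^2}\ \le\ B .$$
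These users contribute at most $B\cdot\Phi(X)/(2kB)=\Phi(X)/(2k)$ to (6). The other users therefore contribute at least $\Phi(X)/(2k)$.

Since $\pi_{vu}\le1$, (5) shows that $W_u$ lowers the deficit by at least $\Phi(X)/(2k)$. In particular $W_u$ is non-empty. As $|W_u|\le B$, we may take $Z=W_u$. ∎

**Theorem 5.** For every additive criterion, a deterministic polynomial-time algorithm finds a winning set of size at most
$$4\rho\,k_\gamma^*=O\big((\Lambda^2L^2n)^{1/3}\big)\cdot k_\gamma^*.$$
In particular, FJ-Vote-Win has the approximation factors in the last two rows of Table I.

*Proof.* Return $\emptyset$ if it wins. Otherwise run Algorithm 1 for $k=1,\dots,n$, and return the smallest winning output.

Consider $k=k_\gamma^*$. By Lemma 4, Step 4 ends only when $\Phi(X)=0$, and adding a bundle $Z$ multiplies $\Phi$ by at most $e^{-|Z|/(2kB)}$.

The deficit starts at no more than $e^L$ and is at least $1$ before the last iteration. So all bundles but the last have total size at most $2kBL=2k\rho$. The last has size at most $\rho$, and $|W|\le k\rho$. ∎

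**Remark.** For $\gamma>0$, Theorems 2–5 use only that each $b_v:2^V\to[0,1]$ is non-decreasing, submodular and exactly computable in polynomial time, with $b_v(\{v\})=1$. So they also apply to the equilibrium of the FJ model when every stubbornness is positive.

## VII. Copeland Score: Optimality of the Exponent

We use two standard assumptions, each separately.

**Randomized Gap-ETH** [16]–[18]. There are constants $\eta,c\in(0,1)$ with the following property. No bounded-error randomized algorithm running in time $O(2^{cs})$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\eta s$ clauses.

**Hypergraph Dense-vs-Random** [12, Conjecture 1.5]. Fix constants $0<\beta<\alpha<d-1$, and let $k^{1+\beta}\le N^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $d$-uniform hypergraphs on $N$ vertices:

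- a random one, with edge probability $N^{\alpha-d+1}$;
- an adversarial one, in which some $k$ vertices induce average degree $k^\beta$.

**Theorem 6.** Fix $t\ge1$ and $\varepsilon>0$. FJ-Vote-Win with the Copeland score has no polynomial-time $n^{1/2-\varepsilon}$-approximation:

1. under randomized Gap-ETH, with $r$ quasi-polynomial in $n$;
2. under Hypergraph Dense-vs-Random, with $r$ polynomial in $n$.

In (1), the degree of the quasi-polynomial depends on the running time being excluded.

### A. From Set Systems to Elections

A *system* $(N,\mathcal E,M)$ consists of a list $\mathcal E$ of subsets of $[N]$, possibly with repetitions, and an integer $M$. A set $Q\subseteq[N]$ is *rich* if it contains at least $M$ members of $\mathcal E$. Finding a smallest rich set is the Minimum $k$-Union problem of [12].

**Lemma 5.** Let $N\ge2$ and $2\le M\le|\mathcal E|$. In polynomial time we can build an election with $\Theta(N^2)$ users, including *hubs* $1,\dots,N$, and with $|\mathcal E|+2$ candidates, that has the following property. For every $t\ge1$, a set of at most $N$ seeds wins under Copeland if and only if its hubs form a rich set.

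*Proof.* The opponents are $z$ and one candidate $x_e$ for each $e\in\mathcal E$. All users are fully stubborn about them. Let $\mathcal D$ consist of $M-2$ of the candidates $x_e$, and let $\mathcal D'$ consist of the others. With $m=2N+3$, create the following users.

- *Block $i$*, for $i\in[N]$, consists of the fully stubborn hub $i$ and $m-1$ non-stubborn users who listen only to that hub. All start with opinion $1/2$ of the target. They rate $z$ at $1$. They rate $x_e$ at $3/4$ if $i\in e$, and at $0$ otherwise.
- *Mirror $i$* consists of $m$ fully stubborn users who rate the target at $1/2$. An opponent rated $o$ in block $i$ is rated $1-o/4$ here.
- There are $m+2$ *loyal* users, who are fully stubborn and rate the target at $1$. One rates $z,\mathcal D,\mathcal D'$ at $\frac12,\frac14,0$. A second rates $\mathcal D',z,\mathcal D$ at $\frac12,\frac14,0$. The rest rate every opponent at $0$.

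In a contest between two opponents, each block cancels its mirror. So $z$ beats the members of $\mathcal D$, and all other such contests are ties.

Let $|S|\le N$, and let $Q$ be the set of hubs in $S$. A seed that is not a hub changes only her own opinion, so these seeds add between $0$ and $2N$ to any margin. Without them, the margin over $x_e$ is
$$m+2-2m\,|e\setminus Q|,$$
and the margin over $z$ is at most $m+2-Nm$.

Since $2-m+2N<0$, the target beats $x_e$ exactly when $e\subseteq Q$, and it loses to $z$. So $z$ has score $M-1$, each $x_e$ has score at most $1$, and the target's score is the number of members contained in $Q$. ∎

### B. Hard Set Systems

We start from a gap instance of Clique and use its medium-sized cliques as the members of the system. The difficulty is that a large vertex set can contain many such cliques without containing a large one. We prevent this by adding random constraints. One large clique can satisfy them, but they make every set of moderate size sparse.

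**Lemma 6.** Fix $\eta\in(0,1)$ and $\zeta\in(0,1/4)$. A randomized reduction maps a 3-CNF formula with $s$ clauses to a system $(N,\mathcal E,M)$ with $M\ge2$ and $s\le(\log N)^{O(1)}$. With probability $1-o(1)$:

- if the formula is satisfiable, some rich set has size $O(s)$;
- if every assignment violates at least $\eta s$ clauses, every rich set has size above $N/2$.

For large $s$, the running time is at most $2^{C\zeta s}$, where $C$ depends only on $\eta$.

*Proof.* Choose a constant integer $\nu\ge1$ with $16(\nu+1)\le e^{\zeta\nu}$. Take $s$ large and put
$$k=\lfloor s^{1/(\nu+3)}\rfloor,\quad f=\lceil\zeta k\rceil,\quad N=2^{\lfloor\zeta^2k\rfloor},\quad M=\binom{k}{f+1},\quad h=\Big\lceil\frac{128\,s}{\eta k}\Big\rceil .$$

**Step 1: a clique instance.** Form $k$ groups, each of $\lceil32s/(\eta k)\rceil$ independent uniformly random clauses. A vertex of the graph $G$ is a group together with an assignment to its variables that satisfies it. Two vertices are adjacent if they belong to different groups and agree on their common variables. There are at most $2^h$ vertices.

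A satisfiable formula gives a clique of size $k$. In the other case, a fixed assignment satisfies a fixed collection of at least $k/8$ groups with probability at most $e^{-4s}$. There are at most $2^{3s}2^k\le2^{4s}$ such choices. So with probability $1-o(1)$, every clique has size at most $k/8$.

**Step 2: random marks.** An *item* is a vertex of $G$ together with an $h$-bit tag, so there are at most $2^{2h}$ items. Two items are *compatible* if their vertices are adjacent. The compatibility graph has the same clique number as $G$.

Let $D=\binom k\nu$ and $\lambda=\lfloor h/(2D)\rfloor$. Mark each set of $\nu+1$ items independently with probability $2^{-\lambda}$. A *cell* is a set of $f+1$ pairwise compatible items whose $(\nu+1)$-subsets are all marked.

Suppose that $G$ has a $k$-clique, and choose tags for its vertices one at a time. A tag for the next vertex needs at most $D$ new sets to be marked. These sets have not been examined before, and they differ from tag to tag. So each of the $2^h$ tags succeeds independently, with probability at least $2^{-h/2}$. With probability $1-o(1)$, we obtain $k$ items that contain $M$ cells.

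Next, $h/D\ge s/k^{\nu+1}\ge k^2$, so $\lambda\ge h/(4D)+(\nu+1)\log_2N$. For $1\le j\le N$, the probability that some $j$ items contain $16Dj$ marked sets is therefore at most
$$2^{2hj}\big(N^{\nu+1}2^{-\lambda}\big)^{16Dj}\le2^{-2hj}.$$
Summing over $j$, the following holds with probability $1-o(1)$.

> $(*)$ Every non-empty set $X$ of at most $N$ items has an item that lies in at most $16(\nu+1)D$ marked subsets of $X$.

**Step 3: counting cells.** Assume $(*)$, and assume that every clique has size at most $k/8$. We show that any set $X$ of at most $N$ items contains fewer than $M$ cells.

Let $u\in X$ be the item given by $(*)$. Let $\mathcal F$ be the family of cells in $X$ that contain $u$, and suppose that it is non-empty. Pick a uniformly random member of $\mathcal F$, and list its items other than $u$ in uniformly random order as $v_1,\dots,v_f$. Using natural logarithms, define the conditional entropies
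$$H_j=H(v_j\mid v_1,\dots,v_{j-1}).$$
They sum to $\ln(f!\,|\mathcal F|)$.

The set $\{u,v_1,\dots,v_\nu\}$ is marked. So $(v_1,\dots,v_\nu)$ takes at most $\nu!\cdot16(\nu+1)D\le(e^\zeta k)^\nu$ values, and
$$H_1+\dots+H_\nu\le\nu(\ln k+\zeta). \tag{7}$$

By symmetry, $H_j-H_{j+1}$ is the mutual information of $v_j$ and $v_{j+1}$ given $v_1,\dots,v_{j-1}$. Fix these earlier items. Then $v_j$ and $v_{j+1}$ have the same distribution, and they are always compatible.

The Motzkin–Straus theorem [20] states that, in a graph with clique number $w$, two independent samples from any one distribution on the vertices are adjacent with probability at most $1-1/w$. So compatibility has probability $1$ under the joint distribution, and at most $1-8/k$ under the product of the marginals. The relative entropy between the two is therefore at least $-\ln(1-8/k)\ge8/k$. Hence
$$H_{j+1}\le H_j-8/k. \tag{8}$$

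By (7) and (8), $H_{\nu+i}\le\ln k+\zeta-8i/k$ for $0\le i\le f-\nu$. We also have $\zeta\le f/k$, and $4(f-\nu)^2\ge3f^2$ for large $s$. Therefore
$$\ln(f!\,|\mathcal F|)\ \le\ f(\ln k+\zeta)-\frac{4(f-\nu)^2}{k}\ \le\ f\ln k-\frac{2f^2}{k}.$$
On the other hand, since $f+1\le k/2$,
$$f!\,M\ \ge\ f!\binom kf\ =\ k^f\prod_{j<f}\Big(1-\frac jk\Big)\ \ge\ k^fe^{-f^2/k}.$$
Thus $|\mathcal F|\le Me^{-\zeta^2k}<M/N$. Delete $u$ and repeat. After at most $N$ deletions we have counted every cell in $X$, and the total is below $M$.

**Step 4: a small universe.** Give each item $u$ a set $\Gamma(u)$ formed by $2h+2$ independent uniform samples from $[N]$. For each cell $F$, put the member $\bigcup_{u\in F}\Gamma(u)$ into $\mathcal E$.

If the formula is satisfiable, the $k$ items of Step 2 give a rich set of size at most $k(2h+2)=O(s)$.

For the other case, the probability that some $Q$ with $|Q|\le N/2$ contains $\Gamma(u)$ for $N$ distinct items is at most
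$$2^N\cdot2^{2hN}\cdot2^{-(2h+2)N}=2^{-N}.$$
Outside this event, the members contained in such a set $Q$ come from cells within a set of fewer than $N$ items. By Step 3, $Q$ is not rich.

The running time is polynomial in $2^{2h(f+1)}$, and $h(f+1)=128\zeta s/\eta+o(s)$. ∎

### C. Proof of Theorem 6

In both parts, a system with $|\mathcal E|<M$ has no rich set and is rejected at once. Otherwise we apply Lemma 5, so that $n=\Theta(N^2)$, and run the supposed approximation algorithm. Its factor is $O(N^{1-2\varepsilon})$. We may assume $\varepsilon<1/2$.

**(1)** Use Lemma 6. For a satisfiable formula, the algorithm returns $O(sN^{1-2\varepsilon})<N/2$ seeds. In the other case, every winning set has more than $N/2$ seeds. So the size of the output distinguishes the two cases.

The total time is $2^{O(\zeta s)}$, with a constant that does not depend on $\zeta$. For small $\zeta$, this contradicts Gap-ETH. Finally, $\log r=O(s)=(\log n)^{O(1)}$.

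**(2)** Let $\delta=\varepsilon/2$, and set
$$k=\lceil N^\delta\rceil,\qquad \beta=1/\delta,\qquad \alpha=\beta+2,\qquad d=\lceil(\alpha+1)/\delta\rceil .$$
These parameters meet the conditions of the conjecture. Let $\mathcal E$ be the edge set, and let $M=2N$.

In the dense case, some $k$ vertices contain at least $N^{1+\delta}/d\ge M$ edges.

In the random case, a fixed set of at most $N^{1-\delta}$ vertices contains at most $N^{\alpha+1-\delta d}\le1$ edges in expectation. It is therefore rich with probability at most $1/(2N)!$. By a union bound over at most $2^N$ sets, with high probability no such set is rich.

The algorithm returns $O(N^{1-3\delta})$ seeds in the dense case, and more than $N^{1-\delta}$ in the random case. This contradicts the conjecture. Here $r\le N^d+2$. ∎

## VIII. Related Works

**Opinion Manipulation.** The two problems and the walk representation come from [1], which builds on opinion maximization at equilibrium [4]. Election control under cascade models is studied in [23], [24], and the former also treats a non-submodular probability-of-victory objective. For linear opinion dynamics, [25] studies manipulation of the median, and [26] optimizes the rankings announced by a fixed set of influencers. None of these gives an approximation factor for Problem 2.

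**Stable Committees.** If seed sets are read as committees, inequality (3) is approximate core stability. Jiang, Munagala and Wang [6] proved that a 32-approximately stable committee exists for all monotone preferences. So the existence of a set satisfying (3) is their result. The quantile step in Lemma 3 and the geometric phases in Theorem 2 follow their rounding. Their general argument ranges over exponentially many deviating committees.

Stable lotteries, and their computation by multiplicative weights, appear in [7]. Our guards are a form of Lindahl priceability [8]. Strong stability results are known for approval utilities [10], [11]. For submodular utilities, the polynomial-time algorithm of [9] loses a constant factor in each voter's utility, which does not preserve her vote. Lemma 2 gives the efficient step, with no loss in utility, that FJ opinions require.

**Union and Covering Problems.** Chlamtáč, Dinitz and Makarychev [12] studied Minimum $k$-Union. They observed that their conjecture limits approximation in terms of the universe size, and part (2) of Theorem 6 transfers that observation to elections. Another link between this problem and electoral control appears in [27].

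Chlamtáč, Makarychev and Vakilian [13] obtained cube-root approximations for Red-Blue Set Cover and depth-four monotone circuits. They first remove elements of high degree and then localize at one element of the optimum. Algorithm 1 follows this outline, with prices in place of incidences, since our users have real thresholds and no explicit circuit. The greedy analyses are in the style of Wolsey [14].

**Tools for the Lower Bound.** Step 1 of Lemma 6 is the FGLSS graph [19] on random groups of clauses, as used under Gap-ETH in [18]. Step 3 is in the spirit of the entropy proof of the Kruskal–Katona theorem by Chao and Yu [21]. Compressing a universe with a disperser, as in Step 4, goes back to Umans [22].

## IX. Conclusions

At every fixed horizon $t\ge1$, the number of seeds needed to win a Copeland election can be approximated within $O(\sqrt n)$, and under randomized Gap-ETH the exponent cannot be improved. Plurality, $p$-approval and Borda admit exponent $1/3$, up to factors logarithmic in $nr$. Under the same assumption, they are thus strictly easier to approximate than Copeland when there are quasi-polynomially many candidates.

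Our constants are large, and we make no claim about practical running times. We also do not know the optimal exponent for plurality, even with two candidates, or whether the dependence on $t$ in Theorems 4 and 5 can be removed without slack.
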